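# The price of response-free subsampling for longitudinal data under measurement constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Optimal subsampling schemes for longitudinal data under measurement constraints select subjects without seeing their responses and then measure all $m$ responses of each selected subject. When responses are priced individually, neither restriction is necessary, and we determine what the two restrictions cost. We consider responses with a fixed finite number of values and arbitrary within-subject dependence, and we compare local asymptotic minimax risks for the estimand of a full-data estimating equation. First, the best sequential protocol improves on one simple response-free design by a factor of at most $O(m/\sqrt{d_*})$, where $d_*$ is the effective dimension of the target. This order is attained up to a logarithm for every target dimension $d\le m$. For a mean profile with variances bounded below, the gain of sequential over whole-cluster sampling is at most of the order of the square of the response-free gain, and the square is sharp. Second, entropy governs the response-free risk. For the mean profile of a stationary binary sequence with entropy rate $h$, the optimal response-free risk constant, divided by $m^2$, equals $h$ up to powers of $\log(e/h)$ as $m\to\infty$. Third, for rare binary events, it is asymptotically optimal among all protocols to screen one occasion and to complete the cluster only when an event is found.

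**Key words and phrases:** Entropy, generalized estimating equations, longitudinal data, minimax risk, sequential sampling.

## 1. Introduction

In many longitudinal studies the covariates are on record for every subject, whereas each response must be bought, for example by assaying a stored specimen. Shan, Wang and Wang (2026) optimized the subsampling probabilities for the estimating equations of Liang and Zeger (1986) in this setting. Their schemes measure whole clusters, in order to exploit within-subject correlation. They are also response-free, because a response cannot guide sampling before it has been bought.

An investigator can, however, measure only some occasions of a subject. The investigator can also look at one response before deciding whether to buy another. To know whether response-free cluster subsampling uses a budget well, one must compare it with all such protocols.

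### 1.1 Related work

Response-free subsampling for independent observations was developed by Zhang, Ning and Ruppert (2021) and Wang, Wang and Xiong (2024). The response-dependent cluster scheme of Gao, Wang and Shao (2025) needs all responses in advance, as does the outcome-dependent sampling of Schildcrout and Heagerty (2008). Armstrong (2026) proved efficiency bounds for adaptive designs that make one decision per unit. Schaden and Ullmann (2020) and Cowen-Breen et al. (2026) optimized which subsets of correlated variables to measure, using linear estimators and the covariance matrix. Li, Chen and Wu (2026) studied inference under a given sequential observation mechanism. To our knowledge, no earlier result gives a nontrivial bound on the benefit of within-subject adaptivity under arbitrary dependence, or relates the optimal risk to entropy.

We borrow several tools. Our estimator is an augmented inverse probability weighted estimator (Robins, Rotnitzky and Zhao, 1994) in the randomly truncated form of Rhee and Glynn (2015). Conditioning on randomly chosen coordinates, known as pinning, is due to Montanari (2008) and Raghavendra and Tan (2012); see El Alaoui and Montanari (2022) for related covariance estimates. The random-order formula for the entropy rate goes back to Kieffer (1975). The screening design of Section 4 is a form of multiplicity or adaptive cluster sampling (Birnbaum and Sirken, 1965; Thompson, 1990). The main new step is to turn pinning residuals into a perturbation of the response distribution that is hard to detect for every sequential protocol at once.

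### 1.2 Our contributions

Throughout, responses take finitely many values, each measured response costs one unit, and the dependence within a subject is unrestricted.

(1) We bound the price of being response-free. Theorem 3 compares a single response-free design with all sequential protocols. For a fixed number of response values, the ratio of their minimax risks is $O(m/\sqrt{d_*})$. For a mean profile with variances bounded below, adaptivity can at most square the gain over whole-cluster sampling, up to a constant. Theorem 4 shows that the first statement is sharp up to a logarithm and the second up to a constant.

(2) We show that entropy governs the benefit of measuring partial clusters. Theorem 1 is a finite-sample bound in terms of the code length of the data under any working distribution, and Theorem 2 gives entropy bounds for general weights. For mean profiles of stationary binary sequences, Theorem 5 gives a lower bound that matches up to logarithms.

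(3) For binary responses whose event probability tends to zero at fixed $m$, Theorem 6 identifies an optimal protocol and its exact risk constant.

### 1.3 Organization

Section 2 defines the problem and constructs the response-free estimator. Section 3 compares it with sequential protocols. Section 4 treats rare events, and Section 5 concludes. All proofs are in the Supplementary Material that follows the references.

## 2. Response-free subsampling of partial clusters

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)\sim P$, where $Y=(y_1,\ldots,y_m)^{\mathrm T}$. For a known weight matrix $a(x)\in\mathbb R^{m\times d}$ with rows $a_j(x)^{\mathrm T}$, the target is
$$\theta(P)=E\{a(X)^{\mathrm T}Y\}.$$
Write $|\cdot|$ for the Euclidean norm and $\sigma^2(x)=\operatorname{tr}\operatorname{Var}\{a(x)^{\mathrm T}Y\mid X=x\}$. Logarithms are natural, and $c,C$ denote positive universal constants. The following conditions are in force throughout.

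(A.1) Each $y_j$ takes values in a known set of $K\ge2$ points of $[0,1]$.

(A.2) $\alpha=\sup_x\|a(x)\|_{\rm op}<\infty$ and $\bar\sigma=E\sigma(X)>0$.

(A.3) Each measured response costs one unit, the expected total cost is at most $r$, and $n/r\to\infty$ as $r\to\infty$.

Assumption (A.1) covers binary, ordinal and bounded count responses. Assumption (A.2) holds for bounded weights outside degenerate cases. Assumption (A.3) describes a massive pool with scarce responses. The *mean profile* is the case with no covariates and $a=I_m$, so that $\theta=E(Y)$.

### 2.1 Protocols and minimax constants

A protocol sees all covariates, may randomize, and measures entries of $Y_1,\ldots,Y_n$. We distinguish three nested classes.

- A *sequential* protocol chooses each entry using everything seen so far. It may interleave and revisit subjects.
- A *response-free* protocol fixes the set of occasions to be measured in a subject before seeing any response of that subject. The set may depend on responses of other subjects measured earlier.
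- A *whole-cluster* protocol is response-free and measures all or none of the occasions of each subject.

The two-step algorithms of Shan, Wang and Wang (2026) are whole-cluster protocols.

Let $\mathcal N_\eta$ be the set of laws $P'$ that have the covariate distribution of $P$ and satisfy $|P'(y\mid x)-P(y\mid x)|\le\eta P(y\mid x)$ for all $x,y$. For each class define
$$V=\lim_{\eta\downarrow0}\ \limsup_{r\to\infty}\ r\,\inf\ \sup_{P'\in\mathcal N_\eta}E_{P'}|\hat\theta-\theta(P')|^2 .$$
The infimum is over all estimators and all protocols of the class that respect the budget on $\mathcal N_\eta$. This gives three constants $V_{\rm seq}\le V_{\rm free}\le V_{\rm whole}$. Their ratios are the ratios of the budgets needed for equal precision.

**Proposition 1.** *We have $V_{\rm whole}=m\bar\sigma^2$ and $V_{\rm seq}\ge\bar\sigma^2$.*

**Remark 1.** Let $\beta$ solve $E[b(X)^{\mathrm T}\{Y-\mu(X,\beta)\}]=0$ for fixed weights $b$, such as quasi-score weights evaluated at the true parameter. Suppose that $E\{b(X)^{\mathrm T}\mu(X,\beta)\}$ is continuously differentiable, with nonsingular derivative $\Phi$ at $\beta(P)$. For nonsingular $D$, take $a^{\mathrm T}=D\Phi^{-1}b^{\mathrm T}$. On $\mathcal N_\eta$ the target $\theta$ is then a smooth function of $D\beta$ whose derivative at $P$ is the identity, so $\theta$ and $D\beta$ have the same constants. This covers the A- and L-optimality criteria. Competing laws need not satisfy the mean model, so $\beta$ is the limit of the full-data estimator.

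### 2.2 Response-free partial-cluster estimator

Fix numbers $u_1\ge\cdots\ge u_m>0$ and a budget $r\le n$. Put $w_0=1$ and $w_k=ru_k/(n\sum_lu_l)$. Independently for each subject, draw a uniform permutation $\pi$ of the occasions and an integer $N\in\{0,\ldots,m\}$ with $\Pr(N\ge k)=w_k$. Measure the occasions in $S_N$, where $S_k=\{\pi(1),\ldots,\pi(k)\}$. The expected total cost is $r$.

In place of a working correlation we use a working distribution $Q(y\mid x)$. Let $\hat Y^{(k)}=E_Q(Y\mid X,Y_{S_k})$. If the conditioning event has zero probability under $Q$, take any vector in $[0,1]^m$ that agrees with $Y$ on $S_k$. Define
$$\tilde Y=\hat Y^{(0)}+\sum_{k=1}^N\frac{\hat Y^{(k)}-\hat Y^{(k-1)}}{w_k},\qquad \hat\theta=\frac1n\sum_{i=1}^na(X_i)^{\mathrm T}\tilde Y_i. \tag{2.1}$$
In the setting of Remark 1, this amounts to putting $\tilde Y_i$ in place of $Y_i$ in the full-data equation. Let $\theta_n=n^{-1}\sum_ia(X_i)^{\mathrm T}Y_i$.

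**Theorem 1.** *For every fixed data set and every $Q$, the estimator $\hat\theta$ is unbiased for $\theta_n$ over the sampling design. If $u_k=1/\max(k,k_0)$ for an integer $1\le k_0\le m$, then*
$$E|\hat\theta-\theta_n|^2\le\frac{\alpha^2m}{r}\Big(1+\log\frac m{k_0}\Big)\Big(k_0-1+\frac L2\Big),\qquad L=\frac1n\sum_{i=1}^n\log\frac1{Q(Y_i\mid X_i)}.$$

Thus a working distribution that compresses the trajectories also makes them cheap to measure, and a poor one causes no bias.

When $Q=P$, define the prediction errors $e_k=E|a(X)^{\mathrm T}(Y-\hat Y^{(k)})|^2$. With the convention $1/u_0=0$, we show in Section S2 that
$$V_{\rm free}\le R(u):=\Big(\sum_{k=1}^mu_k\Big)\sum_{k=1}^m\Big(\frac1{u_k}-\frac1{u_{k-1}}\Big)e_{k-1}. \tag{2.2}$$
Let $H=H(Y\mid X)$ be the conditional Shannon entropy, and let $A=\sup_x\max_j|a_j(x)|$.

**Theorem 2.** *We have*
$$V_{\rm free}\le\tfrac32\,\alpha^2mH\{1+\log^+(m/H)\}, \tag{2.3}$$
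$$V_{\rm free}\le17\{Am(e_0H)^{1/2}+e_0\}. \tag{2.4}$$

**Remark 2.** For a mean profile with variances bounded below, $V_{\rm whole}$ has order $m^2$ whatever the correlation. Bound (2.3) replaces one factor $m$ by $H$, up to a logarithm. Covariances do not reveal this gain. For example, the $m=2^k-1$ nontrivial parities of $k$ fair bits are uncorrelated, yet $V_{\rm free}=O(m\log^2m)$.

Bound (2.4) is the useful one for low-dimensional targets. Uniform sampling of whole clusters has risk constant $me_0$, and uniform sampling of single occasions has constant at most $m^2A^2$. The leading term of (2.4) is of the order of their geometric mean times $(H/m)^{1/2}$.

### 2.3 Two-step algorithm

Since $P$ is unknown, we proceed in two steps. (i) Measure $r^{\rm p}$ whole clusters, where $r^{\rm p}\to\infty$ and $r^{\rm p}=o(r)$, and compute an estimate $\hat Q$ of $P(y\mid x)$. (ii) Apply (2.1) to the other subjects, with $Q=\hat Q$ and the remaining budget.

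**Proposition 2.** *If $E\sum_y|\hat Q(y\mid X)-P(y\mid X)|\to0$ for an independent $X$, then the two-step estimator satisfies $rE|\hat\theta-\theta(P)|^2\to R(u)$.*

For Euclidean covariates, nearest-neighbor estimates meet this condition for every $P$ (Stone, 1977).

## 3. The price of being response-free

### 3.1 A sharp bound for arbitrary dependence

Define the effective dimension $d_*=\bar\sigma^2/\alpha^2$. If $a(x)$ has orthonormal columns and $\operatorname{Var}(Y\mid X)\ge\lambda I_m$, then $d_*\ge\lambda d$. For the mean profile, $d_*=\sum_j\operatorname{Var}(y_j)$. The following is our main result.

**Theorem 3.** *For every $P$, the design $u_k=k^{-3/4}$ satisfies*
$$V_{\rm free}\le R(u)\le3\alpha m\,(2V_{\rm seq}\log K)^{1/2}. \tag{3.1}$$
*Consequently,*
$$\frac{V_{\rm free}}{V_{\rm seq}}\le\min\Big\{m,\ 3m\Big(\frac{2\log K}{d_*}\Big)^{1/2}\Big\},\qquad \frac{V_{\rm whole}}{V_{\rm seq}}\le\frac{18\,m\log K}{d_*}\Big(\frac{V_{\rm whole}}{V_{\rm free}}\Big)^2. \tag{3.2}$$

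**Remark 3.** The design does not depend on $P$ or on the target. By Proposition 2, one two-step procedure therefore achieves the bound in (3.1) at every $P$. When $d_*$ has order $m$ and $K$ is fixed, (3.2) says that adaptivity can at most square the gain over whole-cluster sampling. In particular, if no response-free design improves on whole clusters by more than a constant, then no sequential protocol does.

**Theorem 4.** *(i) For all integers $1\le d\le m$, there are a law of binary responses without covariates and a matrix $a$ with orthonormal columns such that $d_*=d/4$ and*
$$\frac{V_{\rm free}}{V_{\rm seq}}\ge\frac{c\,m}{\sqrt d\,\log(2m/d)}.$$
*(ii) Let $Y$ consist of $m$ independent fair bits with probability $q\in(0,1]$, and of $m$ copies of one fair bit otherwise. For the mean profile,*
$$V_{\rm whole}=m^2/4,\qquad V_{\rm free}\ge qm^2/4,\qquad V_{\rm seq}\le C(m+q^2m^2).$$

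The law in (ii) has compound symmetry with correlation $1-q$. It attains the square in (3.2), up to a constant, for every $q\ge m^{-1/2}$. At $q=m^{-1/2}$, the ratio $V_{\rm free}/V_{\rm seq}$ has the largest order possible for such a profile, namely $\sqrt m$.

### 3.2 Stationary binary sequences

**Theorem 5.** *Let $Y$ be the first $m$ terms of a stationary binary sequence with entropy rate $h$ and $\operatorname{Var}(y_1)>0$, and consider the mean profile. Then $V_{\rm whole}=m^2\operatorname{Var}(y_1)$. If $h=0$, then $V_{\rm free}=o(m^2)$. If $h>0$, then*
$$\frac{c\,h}{\log^3(e/h)}\le\liminf_{m\to\infty}\frac{V_{\rm free}}{m^2}\le\limsup_{m\to\infty}\frac{V_{\rm free}}{m^2}\le Ch\log(e/h),$$
$$\liminf_{m\to\infty}\frac{V_{\rm seq}}{m^2}\ge\frac{c\,h^2}{\log^6(e/h)}.$$
*For the stationary version of the law in Theorem 4(ii), $\limsup V_{\rm seq}/m^2\le Ch^2$. For the symmetric Markov chain with switching probability in $(0,1/4]$, $\liminf V_{\rm seq}/m^2\ge ch/\log(e/h)$.*

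**Remark 4.** Up to logarithms, the response-free constant is determined by $h$ alone, while the sequential constant lies between $h^2$ and $h$. Both ends occur, under the two most common correlation structures. The compound-symmetric example attains $h^2$. For the Markov chain, whose correlation is first-order autoregressive, adaptivity gains at most logarithmic factors.

## 4. Optimal sequential subsampling for rare events

Rare events make $d_*$ small, so (3.2) leaves room for large gains even in short clusters. In this case the problem can be solved exactly.

Let the responses be binary. Given screening weights $\omega_j(x)>0$, select occasion $j$ of subject $i$ with probability $\nu\omega_j(X_i)$, selecting at most one occasion per subject. The constant $\nu$ is set by the budget. If the selected response equals one, measure the rest of the cluster, and otherwise stop. Estimate $\theta$ by
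$$\frac1n\sum_{i\ \rm completed}\frac{a(X_i)^{\mathrm T}Y_i}{\nu\,\omega(X_i)^{\mathrm T}Y_i}. \tag{4.1}$$
Define
$$V_{\rm scr}=\inf_\omega\ E\Big\{\sum_j\omega_j(X)\Big\}\ E\Big\{\frac{|a(X)^{\mathrm T}Y|^2}{\omega(X)^{\mathrm T}Y};\ Y\ne0\Big\},$$
where the infimum is over measurable $\omega$ bounded away from zero and infinity.

**Theorem 6.** *If the responses are binary and $P(Y\ne0\mid X=x)\le q<1$ for all $x$, then*
$$(1-q)^2V_{\rm scr}\le V_{\rm seq}\le\{1+(m-1)q\}V_{\rm scr}.$$
*The upper bound is achieved by the screening estimators (4.1), in the sense of the infimum over $\omega$.*

**Corollary 1.** *Let $m$ be even, and let $a$ have $m/2$ entries equal to $1$ and $m/2$ equal to $-1$. Suppose that $Y$ consists of independent Bernoulli$(\rho)$ variables with probability $q$, and that $Y=0$ otherwise, where $0<\rho<1$. Then $V_{\rm free}=V_{\rm whole}$ and*
$$\lim_{q\to0}\frac{V_{\rm free}}{V_{\rm seq}}=\frac{(m-1)\rho}{1-(1-\rho)^{m-1}}.$$

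Here $\rho$ is the limiting within-subject correlation. For $m=6$, the ratio is $2.17$ at $\rho=0.4$ and $4.00$ at $\rho=0.8$.

## 5. Concluding remarks

For discrete responses priced individually, the two restrictions behind response-free cluster subsampling have different costs. Measuring whole clusters forgoes a gain governed by entropy. Being response-free forgoes at most a factor of order $m/\sqrt{d_*}$, and this bound is sharp up to a logarithm.

Several questions remain. First, our lower bounds concern the full-data estimand. They need not hold if an unsaturated mean model is assumed correct, and we have not treated continuous responses or sparse high-dimensional nuisance parameters. Second, the minimax constants let $r\to\infty$ at fixed $m$. Learning an unrestricted joint law may require a pilot sample exponential in $m$, although Theorem 1 holds for any working distribution at any sample size. Third, the logarithmic factors in Theorems 4 and 5 may not be optimal.

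## Supplementary Material

### S1. Two lower-bound lemmas

A *rule* is a deterministic procedure that measures entries of one response vector, one at a time, and may stop at any point. Write $O$ for its record and $|O|$ for the number of entries measured. Every rule is admissible for the sequential class. A rule is admissible for the response-free class if it measures a fixed set. It is admissible for the whole-cluster class if that set is empty or complete.

**Lemma 1.** *Let $s(x,y)\in\mathbb R^d$ be bounded, with $E(s\mid X)=0$. Suppose that, for every $x$ and every rule admissible for a class,*
$$E\{|E(s\mid O,X=x)|^2\mid X=x\}\le\Lambda\,E(|O|\mid X=x).$$
*Then the constant of that class satisfies $V\ge\{E(s^{\mathrm T}a^{\mathrm T}Y)\}^2/\Lambda$.*

*Proof.* Fix $\eta<1$. Let $P_t(y\mid x)=P(y\mid x)\{1+t^{\mathrm T}s(x,y)\}$, where $t$ ranges over a cube on which $|t^{\mathrm T}s|\le\eta$. Then $P_t\in\mathcal N_\eta$. The target $\theta(P_t)$ is affine in $t$, with derivative $M=E(a^{\mathrm T}Ys^{\mathrm T})$.

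Condition on the covariates and on the random seed of the protocol. Let $O_i$ be the final record of subject $i$, and put $\bar s_i=E(s\mid X_i,O_i)$, computed under $P$. The probability of the complete record is $\prod_iP(O_i\mid X_i)(1+t^{\mathrm T}\bar s_i)$. Its score is $\sum_ig_i$, where
$$g_i=\frac{\bar s_i}{1+t^{\mathrm T}\bar s_i}=E_t\Big(\frac{s}{1+t^{\mathrm T}s}\ \Big|\ X_i,O_i\Big).$$
Evaluated at the partial records, each $g_i$ is a martingale that starts at zero, and only one of these martingales moves at each measurement. Hence the Fisher information satisfies $\operatorname{tr}I(t)=\sum_iE_t|g_i|^2$.

Now fix also the responses of all subjects other than $i$. The protocol then acts on $Y_i$ as an admissible rule. Under this conditioning,
$$E_t|g_i|^2=E\frac{|\bar s_i|^2}{1+t^{\mathrm T}\bar s_i}\le\frac{\Lambda E|O_i|}{1-\eta}\le\frac{\Lambda E_t|O_i|}{(1-\eta)^2}.$$
Averaging and summing over $i$ gives $\operatorname{tr}I(t)\le\Lambda r/(1-\eta)^2$.

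Take a smooth prior on the cube that vanishes at the boundary and has finite total Fisher information $J$. The multivariate van Trees inequality (Gill and Levit, 1995) states that the Bayes risk of any estimator is at least $(\operatorname{tr}M)^2/\{E\operatorname{tr}I(t)+J\}$. Multiply by $r$, let $r\to\infty$, and then let $\eta\to0$. ∎

**Lemma 2.** *Let $Z$ be a random element defined jointly with $(X,Y)$, and let $\pi$ be an independent uniform permutation. Put*
$$e_l(Z)=E|a^{\mathrm T}\{Y-E(Y\mid X,Z,\pi,Y_{S_l})\}|^2.$$
*Suppose that $H(O\mid Z,X=x)\le\lambda E(|O|\mid X=x)$ for every $x$ and every rule admissible for a class. Then, for $1\le k\le m$,*
$$V\ge\frac{2}{\alpha^2mk\lambda}\Big\{\sum_{l=0}^{k-1}e_l(Z)\Big\}^2.$$

*Proof.* Let $\mathcal G_l=\sigma(X,Z,\pi,Y_{S_l})$ and
$$s(X,Y)=\frac1k\sum_{l<k}a^{\mathrm T}E\{Y-E(Y\mid\mathcal G_l)\mid X,Y\}.$$
This function is bounded, has $E(s\mid X)=0$, and satisfies $E(s^{\mathrm T}a^{\mathrm T}Y)=k^{-1}\sum_{l<k}e_l(Z)$.

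Fix $X=x$ and an admissible rule. Since $O$ is a function of $Y$,
$$E(s\mid O)=\frac1k\sum_{l<k}a^{\mathrm T}E\{E(Y\mid\mathcal G_l,O)-E(Y\mid\mathcal G_l)\mid O\}.$$
Jensen's inequality, followed by Pinsker's inequality for variables in $[0,1]$, gives
$$E|E(s\mid O)|^2\le\frac{\alpha^2}k\sum_{l<k}\sum_{j=1}^mE\{E(y_j\mid\mathcal G_l,O)-E(y_j\mid\mathcal G_l)\}^2\le\frac{\alpha^2}{2k}\sum_{l<k}\sum_{j=1}^mI(y_j;O\mid\mathcal G_l).$$
Occasions in $S_l$ contribute nothing, and $\pi(l+1)$ is uniform on the other occasions. So the inner sum equals $(m-l)\,I(y_{\pi(l+1)};O\mid\mathcal G_l)$. By the chain rule, the double sum is at most
$$m\,I(Y_{S_k};O\mid Z,\pi)\le mH(O\mid Z).$$
Lemma 1 now applies with $\Lambda=\alpha^2m\lambda/(2k)$. ∎

The possible answer strings of a rule form a prefix code over $K$ symbols, so $H(O)\le E|O|\log K$. Taking $Z$ constant in Lemma 2, we obtain
$$\sum_{l=0}^{k-1}e_l\le\alpha\,(mkV_{\rm seq}\log K/2)^{1/2},\qquad1\le k\le m. \tag{S.1}$$

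### S2. Proofs of Theorem 1, inequality (2.2) and the propositions

Fix $X$, $Y$ and $\pi$. The variables $1(N\ge k)/w_k$ have mean one, and $\hat Y^{(m)}=Y$. Hence $E\tilde Y=Y$. The covariance of the $k$th and $l$th of these variables is
$$1/w_{k\wedge l}-1=\sum_{j\le k\wedge l}(1/w_j-1/w_{j-1}).$$
Exchanging the order of summation gives
$$E|a^{\mathrm T}(\tilde Y-Y)|^2=\sum_{k=1}^m\Big(\frac1{w_k}-\frac1{w_{k-1}}\Big)|a^{\mathrm T}(Y-\hat Y^{(k-1)})|^2. \tag{S.2}$$

**Theorem 1.** Unbiasedness has just been shown, and we may assume $L<\infty$. Let $q_k=Q(y_{\pi(k)}\mid X,Y_{S_{k-1}})$. The error of $\hat Y^{(k-1)}$ at occasion $\pi(k)$ is at most $1-q_k$, and $(1-q_k)^2\le\frac12\log(1/q_k)$. Also $\prod_kq_k=Q(Y\mid X)$. Since $\pi(k)$ is uniform on at most $m$ unmeasured occasions,
$$\sum_{k=1}^mE_\pi|Y-\hat Y^{(k-1)}|^2\le\frac m2\log\frac1{Q(Y\mid X)}. \tag{S.3}$$
Put $U=\sum_ku_k\le1+\log(m/k_0)$. The coefficient in (S.2) is at most $k_0nU/r$ for $k=1$, and at most $nU/r$ for $k\ge2$. Use (S.3) together with $|Y-\hat Y^{(0)}|^2\le m$, and sum over the independently sampled subjects. ∎

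**Inequality (2.2).** Take $Q=P$. Under $P'\in\mathcal N_\eta$, each prediction error is at most $(1+\eta)e_k$. The cost does not depend on $P'$, and $rE|\theta_n-\theta(P')|^2\le r\alpha^2m/n\to0$. By (S.2), the limiting scaled risk is at most $(1+\eta)R(u)$. ∎

**Proposition 2.** Given the pilot sample, the estimator is unbiased and (S.2) holds with the predictions computed from $\hat Q$. For every set $S$, we have $P(Y_S\mid X)>0$ almost surely. The predictions therefore converge in probability to those computed from $P$. They are bounded, so their mean squared errors converge to the $e_k$. ∎

**Proposition 1.** Apply Lemma 1 to $s=a^{\mathrm T}\{Y-E(Y\mid X)\}/\max\{\sigma(X),\epsilon\}$. Since $E(|s|^2\mid X)\le1$, we may take $\Lambda=1$ for the sequential class and $\Lambda=1/m$ for the whole-cluster class. As $\epsilon\to0$, $E(s^{\mathrm T}a^{\mathrm T}Y)\to\bar\sigma$. This proves both lower bounds.

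For the upper bound, sample clusters independently with probabilities proportional to $\sigma(X_i)+\epsilon$. Add the inverse probability weighted residuals to the pool average of $a^{\mathrm T}E(Y\mid X)$. This estimator has constant at most $m(\bar\sigma+\epsilon)\bar\sigma$. ∎

### S3. Proof of Theorem 2

Take $Q=P$ and put $v_l=E|Y-\hat Y^{(l)}|^2$. By (S.3), $\sum_{l<m}v_l\le mH/2$.

For $u_k=1/\max(k,k_0)$, the calculation in Theorem 1 gives
$$R(u)\le\alpha^2m\{1+\log(m/k_0)\}(k_0-1+H/2).$$
The choice $k_0=\min(m,\lceil H\rceil)$ proves (2.3).

For (2.4), condition on $X$, $S_l$ and $Y_{S_l}$. Let $\gamma_j$ be the conditional covariance of $a^{\mathrm T}Y$ with $y_j$, and let $\delta_j$ be the conditional variance of $y_j$. Measuring $y_j$ explains at least as much variance as linear regression on $y_j$ does. With the convention $0/0=0$, it follows that
$$e_l-e_{l+1}\ge m^{-1}E\sum_j|\gamma_j|^2/\delta_j.$$
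Also $e_l=E\sum_ja_j^{\mathrm T}\gamma_j$, so the Cauchy–Schwarz inequality gives $e_l^2\le A^2v_l\,m(e_l-e_{l+1})$.

Since $v_l$ is nonincreasing, $v_l\le mH/\{2(l+1)\}$. Put $B=Am\sqrt H$. Whenever $e_{l+1}>0$, we obtain $1/e_{l+1}-1/e_l\ge2(l+1)/B^2$. Therefore $e_l\le B^2/\{l(l+1)\}$ for $l\ge1$.

Let $k_1=\lceil B/\sqrt{e_0}\rceil$ and $u_k=\min\{1,(k_1/k)^{3/2}\}$. Then $\sum_ku_k\le3k_1$. The second factor of $R(u)$ is at most
$$e_0+\frac{3B^2}{2k_1^{3/2}}\sum_{k>k_1}\frac1{\sqrt k\,(k-1)}\le e_0+\frac{9B^2}{2k_1^2}\le\frac{11}2e_0.$$
Here we used $1/\{\sqrt k(k-1)\}\le3\{(k-1)^{-1/2}-k^{-1/2}\}$. Thus $R(u)\le17k_1e_0\le17(B\sqrt{e_0}+e_0)$. ∎

### S4. Proof of Theorem 3

Put $B=\alpha(mV_{\rm seq}\log K/2)^{1/2}$. By (S.1), $\sum_{l<k}e_l\le B\sqrt k$ for every $k\le m$. The numbers $c_k=k^{3/4}-(k-1)^{3/4}$ are positive and decreasing, so summation by parts gives
$$\sum_{k=1}^mc_ke_{k-1}\le B\sum_{k=1}^mc_k(\sqrt k-\sqrt{k-1})\le B\int_0^m\frac{3}{4t^{1/4}}\cdot\frac1{2t^{1/2}}\,dt=\frac32Bm^{1/4}.$$
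The second inequality is Chebyshev's integral inequality for two decreasing functions, applied on each interval $(k-1,k]$. Since $\sum_kk^{-3/4}\le4m^{1/4}$, we get $R(u)\le6B\sqrt m$, which is (3.1). Both parts of (3.2) follow from (3.1) and Proposition 1. ∎

### S5. Proof of Theorem 4

**One block.** We adapt the address function of decision-tree complexity. Let $G=4^b$, with $b=0$ or $b\ge3$. Draw a uniform sign $\xi$ and an independent uniform address $J\in\{1,\ldots,G\}$. Set $z_J=\xi$, and draw the other signs $z_j$ uniformly subject to $\sum_{j=1}^Gz_j=\sqrt G\,\xi$.

The block consists of the $2b$ binary digits encoding $J$ and the $G$ data bits $(1+z_j)/2$. Its weight vector equals $G^{-1/2}$ on the data bits and zero elsewhere. Its weighted sum is thus $(\sqrt G+\xi)/2$. A sequential rule reads $\xi$ at cost $2b+1$.

In contrast, for any fixed set $S$ of $k$ occasions in the block,
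$$E\{E(\xi\mid Y_S)^2\}\le21k/G. \tag{S.4}$$
This is trivial if $k=0$ or $k>G/4$. Otherwise $G\ge64$, and we condition also on $J$. The addressed bit lies in $S$ with probability at most $k/G$.

If it does not, reveal the data bits of $S$ in turn. After $l<k$ signs with sum $t$, the next sign has conditional mean
$$\{(\sqrt G-1)\xi-t\}/(G-1-l)\in[-1/2,1/2].$$
The means for $\xi=1$ and $\xi=-1$ differ by at most $8/(3\sqrt G)$. Each step therefore adds at most $(4/3)\cdot64/(9G)<10/G$ to the Kullback–Leibler divergence between the two laws, in either direction. The mutual information with $\xi$ is then at most $10k/G$. Pinsker's inequality bounds the mean squared posterior mean by $20k/G$, which proves (S.4).

**The law.** Take $d$ blocks, each with its own column of $a$, and set any unused occasions to zero. With probability $q$, set $W=1$ and let the blocks be independent. Otherwise set $W=0$ and let them be copies of one block. Write $\xi=(\xi_1,\ldots,\xi_d)^{\mathrm T}$ for the block signs. Then $\alpha=1$ and $\bar\sigma^2=d/4$.

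**Response-free protocols.** Use $s=E(W\xi\mid Y)$ in Lemma 1. It has mean zero, and $E(s^{\mathrm T}a^{\mathrm T}Y)=qd/2$. Conditioning also on $W$ and applying (S.4) to each block gives $E|E(s\mid Y_S)|^2\le21q|S|/G$. Hence
$$V_{\rm free}\ge qd^2G/84.$$
When $G=1$, the constant $21$ can be replaced by $1$, so that $V_{\rm free}\ge qd^2/4$.

**A sequential protocol.** Let $\kappa$ be the first index with $\xi_\kappa\ne\xi_1$, if there is one. Draw $N\ge1$ with $\Pr(N\ge k)=2^{-k/2}$ for $k\ge2$. Read $\xi_1,\xi_2,\ldots$ up to index $\min(N,\kappa,d)$. If a disagreement is found, complete the subject with probability $d^{-1/2}$ by reading all the signs. Then
$$\tilde\xi=\xi_1\mathbf 1+1(\text{completed})\,\sqrt d\;2^{\kappa/2}(\xi-\xi_1\mathbf 1)$$
is unbiased for every value of $\xi$.

For $2\le k\le d$, we have $\Pr(\kappa=k)=q2^{1-k}$. It follows that $E|\tilde\xi|^2\le Cd(1+q\sqrt d)$, and that the expected cost per subject is at most $C(2b+1)(1+q\sqrt d)$. On $\mathcal N_\eta$ these bounds grow by at most a factor $1+\eta$, and $\theta=(\sqrt G\,\mathbf 1+E\xi)/2$. Averaging over as many subjects as the budget allows gives
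$$V_{\rm seq}\le C(2b+1)\,d\,(1+q\sqrt d)^2.$$

Part (ii) is the case $G=1$, $d=m$. For part (i), take $q=d^{-1/2}$ and the largest permitted $b$ with $4^b+2b\le m/d$. Then $G\ge cm/d$ and $2b+1\le C\log(2m/d)$, and the two bounds give the result. ∎

### S6. Proof of Theorem 5

The value of $V_{\rm whole}$ follows from Proposition 1. The upper bounds on $V_{\rm free}$ follow from (2.3), because $H/m\to h$. The general lower bound on $V_{\rm seq}$ follows from (3.1) and the lower bound on $V_{\rm free}$, which we now prove.

Extend the sequence to $\mathbb Z$, and reveal each site other than $0$ independently with probability $p$. Let $\varphi(p)$ be the conditional entropy of $y_0$ given the revealed sites and values. Let $\delta(p)$ be the corresponding expected conditional variance. Both functions are nonincreasing.

**Step 1: $h=\int_0^1\varphi(p)\,dp$.** Order the sites $1,\ldots,m$ by independent uniform variables and apply the chain rule. This writes $H$ as the sum over sites $j$ of $\int_0^1\varphi_{j,m}(p)\,dp$, where $\varphi_{j,m}$ is the analogue of $\varphi$ at $j$ with only sites in $\{1,\ldots,m\}$ revealed. By stationarity and martingale convergence, $\varphi_{j,m}(p)\to\varphi(p)$ as the distance from $j$ to both ends grows. Divide by $m$ and use bounded convergence.

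**Step 2: choice of scale.** We use the elementary fact that $x\le Cy\log(e/y)$, with $x,y\in(0,1]$, implies $y\ge cx/\log(e/x)$. A Bernoulli variable with variance $v$ has entropy at most $Cv\log(e/v)$. By Jensen's inequality, therefore,
$$\delta(p)\ge c\,\varphi(p)/\log\{e/\varphi(p)\}.$$
Let $\Gamma=\sup_{0<p\le1/2}p\varphi(p)$. Then $\varphi(p)\le\min(1,2\Gamma/p)$ on $(0,1]$. Step 1 gives $h\le2\Gamma\log\{e/(2\Gamma)\}$, so $\Gamma\ge ch/\log(e/h)$. Choose $p\le1/2$ with $p\varphi(p)\ge\Gamma/2$. Then $\varphi(p)\ge\Gamma$ and $\varphi(p/2)\le4\varphi(p)$.

**Step 3: the lower bound.** Let $Z$ reveal each site of $\mathbb Z$ independently with probability $p/2$. For a fixed set $S$, we have $H(Y_S\mid Z)\le|S|\varphi(p/2)$. So Lemma 2 applies to the response-free class with $\lambda=4\varphi(p)$.

Put $k=\lfloor pm/4\rfloor$. Let $T$ be an independent subset of $\{1,\ldots,m\}$ that contains each site with probability $p/2$. Since $e_l(Z)$ is nonincreasing in $l$ and at most $m$, for every $l<k$,
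$$e_l(Z)\ge E\,e_{|T|}(Z)-m\Pr(|T|<k)\ge m(1-p)\delta(p)-o(m).$$
The last step holds because $Z$ and $T$ together reveal sites independently, each with probability at most $p$. Lemma 2 yields
$$\liminf_{m\to\infty}\frac{V_{\rm free}}{m^2}\ge\frac{p\,\delta(p)^2}{32\,\varphi(p)}\ge\frac{c\,\Gamma}{\log^2(e/\Gamma)}\ge\frac{c\,h}{\log^3(e/h)}.$$

**The two examples.** The law in Theorem 4(ii) has $h=q\log2$, which gives the first claim.

For the Markov chain with switching probability $\epsilon\le1/4$, the rate $h$ has order $\epsilon\log(1/\epsilon)$. Reveal sites with probability $2\epsilon$. With probability at least $(1-2\epsilon)^{2/\epsilon}\ge c$, no site within distance $1/\epsilon$ of $0$ is revealed. On that event, the Markov property bounds the conditional mean of $2y_0-1$ in absolute value by $2e^{-2}$. Hence $\delta(2\epsilon)\ge c$.

The comparison in Step 3, with $Z$ constant and $T$ drawn with probability $2\epsilon$, gives $e_l\ge cm-o(m)$ for $l<k=\lfloor\epsilon m\rfloor$. By (S.1), $\liminf V_{\rm seq}/m^2\ge c\epsilon$, which is at least a constant times $h/\log(e/h)$. ∎

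### S7. Proofs of Theorem 6 and Corollary 1

**Upper bound.** Given its data, a subject is completed with probability $\nu\omega^{\mathrm T}Y$. Since $a^{\mathrm T}Y=0$ when $Y=0$, the estimator (4.1) is unbiased. On $\mathcal N_\eta$ its risk is at most
$$\frac{1+\eta}{n\nu}E\Big(\frac{|a^{\mathrm T}Y|^2}{\omega^{\mathrm T}Y};\ Y\neq0\Big),$$
and its expected cost is at most $n\nu\{1+(m-1)q(1+\eta)\}E\sum_j\omega_j$. Set this cost equal to $r$. Then $\nu\to0$, so the selection probabilities are valid for large $r$, and the upper bound follows.

**Lower bound.** Put $F(x,\omega)=E(|a^{\mathrm T}Y|^2/\omega^{\mathrm T}Y;\,Y\ne0\mid X=x)$. For $0<\epsilon\le1$, let $\omega(x)$ be a measurable minimizer of $F(x,\omega)+\sum_j\omega_j$ over $[\epsilon,\infty)^m$. Comparison with $\omega=\mathbf 1$ shows that the minimum is bounded uniformly in $x$ and $\epsilon$.

Define $s(x,y)=a^{\mathrm T}y/\omega^{\mathrm T}y$ for $y\ne0$, and choose $s(x,0)$ so that $E(s\mid X)=0$. Then $s$ is bounded, and $E(s^{\mathrm T}a^{\mathrm T}Y)=\bar F:=EF\{X,\omega(X)\}$. The first-order conditions for the minimum are
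$$E(|s|^2y_j\mid X=x)\le1,\quad\text{with equality if }\omega_j(x)>\epsilon.$$
Multiplying by $\omega_j$ and summing gives $\sum_j\omega_j\le F+m\epsilon$. Hence $V_{\rm scr}\le\bar F(\bar F+m\epsilon)$.

Fix $x$ and a rule. Let $S$ be the set that the rule measures when every answer is zero. The event $\{Y_S=0\}$ is one possible record, and it has probability at least $1-q$. Therefore $E|O|\ge(1-q)|S|$. Since $s$ has mean zero,
$$E|E(s\mid O)|^2\le E(|s|^2;Y_S\ne0)+\frac{|E(s;Y_S\ne0)|^2}{P(Y_S=0)}\le\frac{E(|s|^2;Y_S\ne0)}{1-q}\le\frac{|S|}{1-q}.$$
The second inequality is Cauchy–Schwarz. The third uses $1(Y_S\ne0)\le\sum_{j\in S}y_j$ and the first-order conditions. Lemma 1 with $\Lambda=(1-q)^{-2}$ gives $V_{\rm seq}\ge(1-q)^2\bar F^2$. Let $\epsilon\to0$. ∎

**Corollary 1.** Let $\zeta\in\{0,\rho\}$ be the latent event probability of a subject, and take $s=a^{\mathrm T}Y$. Since $\sum_ja_j=0$,
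$$E(s\mid\zeta,Y_S)=\sum_{j\in S}a_j(y_j-\zeta).$$
This variable has second moment $|S|q\rho(1-\rho)$. Lemma 1 gives $V_{\rm free}\ge m^2q\rho(1-\rho)$, which equals $V_{\rm whole}$ by Proposition 1.

The permutations that map $a$ to $\pm a$ act transitively on the occasions. By convexity, constant screening weights are therefore optimal. Given $T=\sum_jy_j$, the mean of $(a^{\mathrm T}Y)^2$ is $T(m-T)/(m-1)$. Thus
$$V_{\rm scr}=\frac{m\,E(m-T;\ T>0)}{m-1}=\frac{m^2q(1-\rho)\{1-(1-\rho)^{m-1}\}}{m-1}.$$
Theorem 6 gives $V_{\rm seq}/V_{\rm scr}\to1$ as $q\to0$, which completes the proof. ∎
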